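# On recovery of branches from decimated samples with unknown spectrum gaps: list decoding and an entropy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies recovery of the branches of a process with branching spectrum degeneracy from its noisy decimated past when the spectrum gaps are unknown. One past can have several degenerate futures, so an algorithm returns $\ell$ candidates for a fixed finite block of future samples. The branches have norm at most one and the noise has norm at most $\sigma\to0$. Each gap has at most $N$ arcs per period and relative measure at least $\theta$, where $n=\ell+1>1/\theta$. For arbitrary measurable gaps, we find the exact Hölder exponent of the minimax error. It is the Johnson bound of coding theory, and it never exceeds $\theta^2$. For $N=\sigma^{-o(1)}$, the exponent is at least $\theta\log(n\theta)/\log n$. If also $N\to\infty$, this value is exact whenever $n$ and $n\theta$ are powers of one integer. In that regime, lists of size $\exp(\Theta(1/\varepsilon))$ are necessary and sufficient to come within $\varepsilon$ of the known-gap exponent $\theta$.

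## 1 Introduction

The paper asks whether the branches of a degenerate branching process can be recovered without knowing where their spectrum gaps are. These processes were introduced by Dokuchaev [3]. Several sequences share one past, and each has its own periodic spectrum gap. Each gap determines a predictor, and the predicted futures are interleaved into one representative sequence. In this way every $m$th sample determines all the samples. Variants with other kinds of degeneracy were studied in [4, 5].

In this scheme the gap selects the future. If only its size is known, the best possible output is a list of futures. The closest result known to us is [6, Theorem 5]. It treats finitely many missing samples and exact observations, and shows that an unknown gap of relative measure $\theta$ leaves at most $\lfloor1/\theta\rfloor$ possibilities. It gives no estimate in the presence of noise. Spectrum-blind sampling [13] also deals with unknown spectra, but under conditions that make the solution unique. For a known gap, noise of size $\sigma$ causes an error $\sigma^{\theta+o(1)}$. This is the classical two-constants theorem; see [10] for sharp estimates of that type.

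We study the minimax error of a list of $\ell$ futures and find two regimes.

(i) For arbitrary measurable gaps, its exponent is given exactly by the Johnson bound [12]. It tends to $\theta^2$ as $\ell\to\infty$, so no list of fixed length makes up for not knowing the gap.

(ii) If the number of arcs in a gap tends to infinity more slowly than every power of $1/\sigma$, the exponent tends to $\theta$, with a loss of order $1/\log\ell$. The function $k(k-1)$ in the Johnson bound is replaced by $k\log k$, and the resulting bound is exact for infinitely many pairs $(\theta,\ell)$.

The problem is an analytic form of list decoding, with the exponent in the role of the rate of the code. The answer differs from the one for folded Reed–Solomon codes, where lists of size $O(1/\varepsilon)$ come within $\varepsilon$ of capacity [2].

The main new tool is Lemma 4: if subharmonic functions satisfy the ultrametric inequality, then an entropy-weighted sum of their order statistics is subharmonic. It is in the spirit of the lemmas of Eremenko, Sodin and Fuglede [7, 8], which cover three functions. Its proof uses sup-convolution and Alexandrov's theorem, a combination familiar from viscosity solutions.

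The constructions borrow three ideas. Lemma 2 is a quantitative form of the gluing of analytic discs in [1, 14]. The curves in Lemma 3 were suggested by test curves on moduli spaces of pointed rational curves; see [15]. The product structure in Theorem 3 has a counterpart in the list-recovery bound [2, Theorem 1.7].

### Some definitions

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. Measures $|G|$ and integrals on $\mathbb T$ are normalized so that $|\mathbb T|=1$. Let $\omega_G$ be the Poisson integral of the indicator $1_G$, and let $H^2,H^\infty$ be the Hardy spaces on $\mathbb D$. Outer functions are taken positive at $0$. We write $dA$ for area and $d\lambda=(1-|z|^2)^{-2}dA$ for hyperbolic area.

Sequences are complex valued. For $x\in\ell_2$, put $X(z)=\sum_kx(k)z^k$. This is the Z-transform of [3] with $z$ replaced by $1/z$.

Let $\mathcal G(\theta,N)$ be the family of unions $G\subset\mathbb T$ of at most $N$ arcs with $|G|\ge\theta$. For $N=\infty$, all measurable sets with $|G|\ge\theta$ are allowed. Throughout, $L=\log(1/\sigma)$.

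## 2 The main results

Fix integers $m,M,\ell\ge1$ and a number $\theta\in(0,1)$. Put $n=\ell+1$.

**Definition 1.** Let $V(\theta,N)$ be the set of $x\in\ell_2$ with $\|x\|_{\ell_2}\le1$ such that $X=0$ a.e. on $\{z\in\mathbb T:z^m\in G\}$ for some $G\in\mathcal G(\theta,N)$.

After normalization, the branches in [3] are of this form with a fixed finite $N$.

**Definition 2.** A list algorithm maps the observations $\{x(mk)+\xi(k)\}_{k\le0}$ to vectors $a_1,\dots,a_\ell\in\mathbb C^M$. It may depend on $\theta,N,\sigma$, but not on $G$. The minimax error is
$$E_N(\sigma)=\inf_{\text{algorithms}}\ \sup_{x\in V(\theta,N),\ \|\xi\|_{\ell_2}\le\sigma}\ \min_{1\le j\le\ell}\ \max_{1\le k\le M}|x(mk)-a_j(k)|.$$

If $n\theta\le1$, this error does not tend to zero (Remark 1). We therefore assume that $n\theta>1$.

For a function $\nu$ on $\{0,\dots,n\}$, let $\bar\nu$ be its piecewise linear interpolation. With $0\log0=0$, define
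$$\alpha_J=\frac{\bar\nu(n\theta)}{\nu(n)}\ \text{ for }\nu(k)=k(k-1),\qquad \alpha_E=\frac{\bar\nu(n\theta)}{\nu(n)}\ \text{ for }\nu(k)=k\log k.$$
Convexity gives
$$\theta^2-\frac{\theta(1-\theta)}{\ell}\le\alpha_J\le\theta^2,\qquad \alpha_E\ge\theta\,\frac{\log(n\theta)}{\log n}.\tag{1}$$
The bound $\alpha_J\le\theta^2$ is Jensen's inequality for a binomial variable with parameters $(n,\theta)$. Since $\log k/(k-1)$ decreases strictly, $\alpha_E>\alpha_J$ for $\ell\ge2$.

**Theorem 1.**

(i) There is $C$ such that $E_N(\sigma)\le CL^{M-1}\sigma^{\alpha_J}$ for all small $\sigma$ and all $N\le\infty$.

(ii) For every $\varepsilon>0$ there is $C$ such that $E_N(\sigma)\ge\sigma^{\alpha_J+\varepsilon}$ for all small $\sigma$ and all $N\ge\sigma^{-C}$.

In particular, $E_\infty(\sigma)=\sigma^{\alpha_J+o(1)}$.

**Theorem 2.** If $N=N(\sigma)$ satisfies $\log N=o(L)$, then $E_N(\sigma)\le\sigma^{\alpha_E-o(1)}$.

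If $n=q^D$ with integers $q\ge2$ and $D\ge1$, define $\gamma_q$ in the same way as $\alpha_E$, but interpolate $k\log k$ only at $1,q,\dots,q^D$.

**Theorem 3.** Let $n=q^D$. For every $\varepsilon>0$ there is $N_0$ such that $E_N(\sigma)\ge\sigma^{\gamma_q+\varepsilon}$ for all small $\sigma$ and all $N\ge N_0$.

**Corollary 1.** Let $N\to\infty$ and $\log N=o(L)$ as $\sigma\to0$.

(i) If $n$ and $n\theta$ are powers of one integer, then
$$E_N(\sigma)=\sigma^{\theta\log(n\theta)/\log n+o(1)}.$$

(ii) In all cases, every limit point of $\log E_N(\sigma)/\log\sigma$ lies between
$$\theta-\frac{\theta\log(1/\theta)}{\log n}\qquad\text{and}\qquad\theta-\frac{\min(\theta,1-\theta)}{\lceil\log_2n\rceil}.$$
Thus, for fixed $\theta$ and $\varepsilon\to0$, the shortest list attaining the exponent $\theta-\varepsilon$ has length $\exp(\Theta(1/\varepsilon))$.

(iii) If $\ell=2$, then $E_N(\sigma)=\sigma^{(3\theta-1)/2+o(1)}$.

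**Example 1.** For $\theta=1/2$ the exact exponents are as follows.

| $\ell$ | 2 | 3 | 7 | 15 | $\to\infty$ |
|---|---|---|---|---|---|
| measurable gaps | 1/6 | 1/6 | 3/14 | 7/30 | 1/4 |
| gaps as in Corollary 1 | 1/4 | 1/4 | 1/3 | 3/8 | 1/2 |

## 3 Application to sparse sampling in continuous time

Let $x_0,\dots,x_{m-1}$ be the forward branches of a branching process, so that they coincide for $k\le0$. By [3, Definition 2], the representative branch satisfies
$$\tilde x(mk)=x_0(mk)\quad(k\le0),\qquad \tilde x(mk-d)=x_d(mk)\quad(k\ge1,\ 0\le d<m).$$
Let $\tilde f\in L_2(\mathbb R)$ be the function with spectrum in $[-\pi/\tau,\pi/\tau]$ and $\tilde f(k\tau)=\tilde x(k)$. Its samples at $\tau,\dots,mM\tau$ form $m$ blocks $\{\tilde f((mk-d)\tau)\}_{k=1}^M$.

Let $\mathcal F_N$ be the class of these functions for which $x_0,\dots,x_{m-1}$ belong to $V(1/m,N)$ with pairwise disjoint gaps. The value $1/m$ is the largest that disjointness allows. Let $E_N^*(\sigma)$ be the minimax error over $\mathcal F_N$ for the following task. From $\{\tilde f(mk\tau)\}_{k\le0}$, observed with noise of norm at most $\sigma$, produce $\ell$ vectors such that each of the $m$ blocks is close to one of them.

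**Corollary 2.** Let $m\ge2$ and $\ell=m^D-1$ with $D\ge2$. If $N\to\infty$ and $\log N=o(L)$, then
$$E_N^*(\sigma)=\sigma^{\frac1m\left(1-\frac1D\right)+o(1)}.$$

## 4 Proofs

Constants may depend on the fixed and auxiliary parameters, but not on $\sigma$ or $N$. Vectors carry the maximum norm. We first reduce the problem to one about $H^2$.

For $h\in H^2$, let $|h|_M$ be the largest modulus of its first $M$ Taylor coefficients. A *$\sigma$-system* is a family $(h_i,G_i)_{i=1}^n$ with
$$h_i\in H^2,\quad\|h_i\|_2\le1,\quad G_i\in\mathcal G(\theta,N),\quad\|(h_i-h_j)1_{G_i\cap G_j}\|_2\le\sigma.$$
Its *separation* is $\min_{i\ne j}|h_i-h_j|_M$. Let $S=S_N(\sigma)$ be the supremum of the separations.

**Lemma 1.** $S/(4\sqrt n)-\sigma\le E_N(\sigma)\le2S$.

*Proof.* The transform $Y$ of the sequence $x(mk)$ satisfies $Y(z^m)=m^{-1}\sum_{w^m=1}X(wz)$. Hence $Y=0$ on $G$. Write $Y=P+zh$, where $P$ contains the powers $k\le0$ and $h\in H^2$.

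Suppose that $n$ sequences are consistent with one observation. Then $\|P_i-P_j\|_2\le2\sigma$, and $z(h_i-h_j)=P_j-P_i$ on $G_i\cap G_j$. So $(h_i/2,G_i)$ is a $\sigma$-system. A maximal family of consistent future blocks with mutual distances greater than $2S$ therefore has at most $\ell$ members. Returning this family gives the upper bound.

Conversely, take a $\sigma$-system with separation $s$. Put $F=-h_i$ on $G_i\setminus\bigcup_{j<i}G_j$, and $F=0$ elsewhere. Then $\|F\|_2\le\sqrt n$ and $\|(F+h_i)1_{G_i}\|_2\le\sqrt n\,\sigma$. Define
$$Y_i=\frac{z(F+h_i)}{2\sqrt n}\,1_{\mathbb T\setminus G_i},\qquad X_i(z)=Y_i(z^m).$$
Then $x_i\in V(\theta,N)$. Dropping the indicator changes $Y_i$ by at most $\sigma/2$ in norm. So all $x_i$ are consistent with the past of $zF/(2\sqrt n)$, and their future blocks are at least $s/(2\sqrt n)-\sigma$ apart. Two of these $n$ blocks must share a nearest list entry. □

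**Remark 1.** If $n\theta\le1$, the constants $h_i=i/n$ with disjoint arcs $G_i$ give $S\ge1/n$ for all $\sigma$.

We record two inequalities for $\sigma$-systems. Divide $h_i-h_j$ by the outer function of modulus $\sigma$ on $G_i\cap G_j$ and $1$ elsewhere. The quotient has $H^2$ norm at most $3$, so
$$|h_i(z)-h_j(z)|\le3\,\sigma^{\omega_{G_i\cap G_j}(z)}(1-|z|^2)^{-1/2}.\tag{2}$$
Next, put $\kappa=\sum_i1_{G_i}$. If $\bar\nu$ is convex and nondecreasing, then
$$\int_{\mathbb T}\nu(\kappa)\ge\bar\nu(n\theta).\tag{3}$$

### Gaps with many arcs

For a given $\sigma$, call $w\in\mathbb C^j$ *$(\vartheta,C)$-good* if there are $h\in(H^\infty)^j$ and $G_1,\dots,G_j\in\mathcal G(\vartheta,\sigma^{-C})$ such that
$$h(0)=w,\qquad\|h-w\|_\infty\le C,\qquad|h_i-h_l|\le C\sigma\ \text{ a.e. on }G_i\cap G_l.$$
This property is preserved under multiplication by scalars of modulus at most one.

The *diameter* of $w$ is the largest distance between its coordinates. Call $w$ *$K$-spread* if its coordinates are distinct and its diameter is at most $K$ times the smallest such distance.

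**Lemma 2.** Given $j$ and $C$, there is $C'$ with the following property for all small $\sigma$. Let $h\in(H^\infty)^j$ satisfy $\|h-h(0)\|_\infty\le C$ and $\|h'\|_\infty\le\sigma^{-C}$. Let $A_t\subset\mathbb T$ be at most $j$ disjoint measurable sets, let $S_t\subset\{1,\dots,j\}$, and let $\vartheta_t\in[0,1]$. Suppose that $(h_i(\zeta))_{i\in S_t}$ is $(\vartheta_t,C)$-good for $\zeta\in A_t$, and that
$$\sum_{t:\,i\in S_t}\vartheta_t|A_t|\ge\vartheta\quad\text{for every }i.$$
Then $h(0)$ is $(\vartheta-3\sigma,C')$-good.

*Proof.* Divide $\mathbb T$ into $O(\sigma^{-C-1})$ arcs on which $h$ varies by at most $\sigma$. In each such arc $I_0$, choose disjoint subarcs of measures $|I_0\cap A_t|$, omitting those of measure zero. Give each subarc $I$ its label $t(I)$ and a point $\zeta_I\in I_0\cap A_{t(I)}$. Let $p$ be the total number of subarcs.

Goodness at $\zeta_I$ provides a function and sets $G_i^I$, $i\in S_{t(I)}$. Let $g^I$ be this function minus its value at $0$, with zeros in the remaining coordinates. Put $R=\lceil p\sigma^{-2}\rceil$, let $\chi_I$ be the Fejér mean of $1_I$ of degree $R-1$, and set
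$$H(z)=h(z)+\sum_I\chi_I(z)g^I(z^R).$$
Then $H$ is analytic and $H(0)=h(0)$. Since $\chi_I\ge0$ and $\sum\chi_I\le1$ on $\mathbb T$, we have $\|H-h(0)\|_\infty\le2C$.

Obtain $I'$ from $I$ by removing measure $\sigma/p$ at each end. The tail bound for the Fejér kernel gives $1-\chi_I\le p/(2R\sigma)\le\sigma$ on $I'$. Hence $H=h(\zeta_I)+g^I(z^R)+O(\sigma)$ on $I'$. Put
$$G_i=\bigcup_{I:\,i\in S_{t(I)}}\{z\in I':z^R\in G_i^I\}.$$
Then $|H_i-H_l|=O(\sigma)$ on $G_i\cap G_l$. The part of $G_i$ in $I'$ has measure at least $(|I'|-1/R)\vartheta_{t(I)}$, so $|G_i|\ge\vartheta-3\sigma$. Finally, $G_i$ has at most $p(R\sigma^{-C}+1)$ arcs. □

The next lemma expels one point from a cluster while the remaining points contract.

**Lemma 3.** Given $j\ge3$, $K$ and $\eta>0$, there is $C$ with the following property for all small $\delta$. For every $K$-spread $v\in\mathbb C^j$ of diameter $1$, there are $h\in(H^\infty)^j$ and disjoint measurable sets $A_1,\dots,A_j\subset\mathbb T$ such that
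$$h(0)=v,\quad\|h-v\|_\infty\le\delta^{2/j-1-\eta},\quad\|h'\|_\infty\le\delta^{-C},\quad|A_t|\ge1/j-\eta.$$
Moreover, for $\zeta\in A_t$ the vector $(h_i(\zeta))_{i\ne t}$ is $C$-spread and has diameter at most $\delta^{2/j-\eta}$.

*Proof.* Translate so that $v_1=0$. Here the constants in $O(\cdot)$ and $\asymp$ depend only on $j$ and $K$. Fix a small $\eta_0>0$.

Let $\Omega$ and $\Omega'$ be the Riemann sphere with the closed discs of radius $\delta$, respectively $2\delta$, about the points $v_i$ removed. Let $\Pi:\mathbb D\to\Omega$ be a universal covering with $\Pi(0)=\infty$.

Put $b=1/(4K)$. By comparison with the annulus $\delta<|y-v_i|<2b$, the region $2\delta<|y-v_i|<b$ has hyperbolic area $O(\int_{\log2}^\infty t^{-2}dt)=O(1)$ in $\Omega$. On the rest of $\Omega'$, the hyperbolic metric of $\Omega$ is at most a constant times the spherical metric.

Jensen's formula for the self-map $\delta/\Pi$ of $\mathbb D$ gives Littlewood's inequality $\sum_{\Pi(z)=y}\log(1/|z|)\le\log(|y|/\delta)$. Integrating over $\Omega'$ with respect to hyperbolic area, we obtain
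$$\int_{\Pi^{-1}(\Omega')}\log\frac1{|z|}\,d\lambda=O\Big(\log\frac1\delta\Big).$$
In polar coordinates, this implies
$$\int_{1/2}^1\big|\{\zeta\in\mathbb T:\Pi(r\zeta)\in\Omega'\}\big|\,\frac{dr}{1-r}=O\Big(\log\frac1\delta\Big).$$
So the measure in the integrand is at most $\eta_0$ for some $r\le1-\delta^{C_0}$, where $C_0=C_0(j,K,\eta_0)$.

Put $s(z)=\Pi(rz)$, $A_t=\{\zeta:|s(\zeta)-v_t|\le2\delta\}$ and $b_i=s/(s-v_i)$. The functions $b_i^{\pm1}$ are analytic and $O(1/\delta)$ for $|z|<1/r$. Also $b_i(0)=1$ and $b_1\equiv1$.

For $i\ne1$, we have $|b_i|\asymp1/\delta$ on $A_i$, $|b_i|\asymp\delta$ on $A_1$, and $|b_i|\asymp1$ on the other sets $A_t$. Since $\int\log|b_i|=0$ and $\sum|A_t|\ge1-\eta_0$, it follows that $|A_t|=1/j+O(\eta_0)$ for small $\delta$.

Let $Q=(\sum_{i<l}|b_ib_l|^2)^{1/2}$. Then $Q\asymp\delta$ on $A_1$, $Q\asymp1/\delta$ on the other sets $A_t$, and $|\log Q|=O(\log(1/\delta))$ everywhere. Hence
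$$c:=\exp\int\log Q=\delta^{2/j-1+O(\eta_0)}.$$
Let $f$ be the outer function with $|f|=c/Q$, so that $f(0)=1$. Put $h_i=fv_ib_i$. Then $h(0)=v$, $h_1=0$ and
$$h_i-h_l=f\,(v_i-v_l)\,b_ib_l.$$
Thus $\|h\|_\infty\le c$, and $|h_i-h_l|\asymp c\delta$ on $A_t$ for distinct $i,l\ne t$.

By Cauchy's estimates, the first two derivatives of $b_i$ and of $\log Q$ on $\mathbb T$ are bounded by a power of $1/\delta$. Hence so are $(\log f)'$ and $h'$. It remains to take $\eta_0$ small compared with $\eta$. □

*Proof of Theorem 1.* (i) Apply (3) with $\nu(k)=k(k-1)$. It shows that $|G_i\cap G_j|\ge\alpha_J$ for some $i\ne j$. Since $\omega_G(z)\ge|G|-2|z|$, inequality (2) gives $|h_i-h_j|\le C\sigma^{\alpha_J}$ on $|z|=1/L$. Cauchy's estimates and Lemma 1 give (i).

(ii) For $j\ge2$ and $1\le k\le j$, put $\beta_{k,j}=k(k-1)/(j(j-1))$.

*Claim.* Given $\beta>\beta_{k,j}$, $K$ and $\eta>0$, there is $C$ such that, for small $\sigma$, every $K$-spread $w\in\mathbb C^j$ of diameter at most $\sigma^\beta$ is $(k/j-\eta,C)$-good.

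For $k=1$, take a constant $h$ and disjoint arcs. For $k=j$, take a constant $h$ and $G_i=\mathbb T$. For $2\le k<j$, we use induction on $j$.

We may assume that $w=\sigma^\beta v$, where $v$ has diameter $1$. Since $\beta_{k,j-1}=\beta_{k,j}/(1-2/j)$, for small $\eta$ we have
$$\beta':=\frac{\beta}{1-2/j+\eta}>\beta_{k,j-1}.$$
Apply Lemma 3 with $\delta=\sigma^{\beta'}$. Then $\|\sigma^\beta h-w\|_\infty\le1$. On $A_t$, the vector $\sigma^\beta h$ without its $t$th coordinate is $C$-spread and has diameter at most $\sigma^{\beta'}$, so the induction hypothesis applies to it. Now use Lemma 2 with $S_t=\{1,\dots,j\}\setminus\{t\}$ and
$$\vartheta=(j-1)\Big(\frac1j-\eta\Big)\Big(\frac{k}{j-1}-\eta\Big)=\frac kj-O(\eta).$$
As $\eta$ is arbitrary, the claim follows.

We may assume that $\alpha_J+\varepsilon<1$. Take $\theta'\in(\theta,1)$ close to $\theta$, and write $n\theta'=k+p$ with $k$ an integer and $0\le p<1$. Split $\mathbb T$ into arcs $A_1,A_2$ of measures $1-p$ and $p$. Choose a smooth function $b$ such that
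$$b>\beta_{k,n}\ \text{on }\overline{A_1},\qquad b>\beta_{k+1,n}\ \text{on }\overline{A_2},\qquad\int b<\alpha_J+\varepsilon/2.$$
This is possible because $(1-p)\beta_{k,n}+p\beta_{k+1,n}$ is the value of $\alpha_J$ at $\theta'$.

Let $f$ be outer with $|f|=\sigma^b$, and put $h=f\cdot(1,\dots,n)/n$. Then $\|h'\|_\infty=O(L)$. By the claim and Lemma 2, $h(0)$ is $(\theta,C)$-good for some $C$. Dividing the resulting function by $C+1$ gives a $\sigma$-system whose sets have at most $\sigma^{-C}$ arcs. Its separation is at least $c\sigma^{\alpha_J+\varepsilon/2}$. Lemma 1 gives (ii). □

### Gaps with few arcs

Consider real arrays $a=(a_e)$ indexed by the pairs $e=\{i,j\}\subset\{1,\dots,n\}$. The *defect* of $a$ is the least $d\ge0$ such that $a_{ik}\le\max(a_{ij},a_{jk})+d$ for all distinct $i,j,k$. Arrays with defect zero are called *ultrametric*.

Let $a_{i,(1)}\le\dots\le a_{i,(n-1)}$ be the numbers $a_{ij}$, $j\ne i$, in increasing order. Put
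$$\Phi(a)=\sum_{i=1}^n\sum_{k=1}^{n-1}a_{i,(k)}\log\frac{k+1}{k}.$$
This function is Lipschitz, nondecreasing and positively homogeneous, and $\Phi(a+t)=\Phi(a)+tn\log n$ for $t\in\mathbb R$. If $a=-1$ on the pairs inside a set of $k$ indices and $a=0$ elsewhere, then $\Phi(a)=-k\log k$.

**Lemma 4.** Let the functions $u_e$ be bounded and subharmonic in a disc, and let $u(z)$ be ultrametric at every point. Then $\Phi(u)$ is subharmonic.

*Proof. Step 1: convex functions.* For an ultrametric $a$, let $P_a(t)$ be the partition in which distinct $i,j$ share a class when $a_{ij}\le t$. Put $\Psi(P)=\sum_{B\in P}\#B\log\#B$. Summing over rows shows that, for $T\ge\max a$,
$$\Phi(a)=Tn\log n-\int_{-\infty}^T\Psi(P_a(t))\,dt.\tag{4}$$

Let $a,b,c$ be ultrametric with $a+b\ge2c$. Suppose that distinct values of $c$ differ by more than $2\delta$, and that all entries of $a-c$ and $b-c$ are less than $\delta$ in modulus. We show that
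$$\Phi(a)+\Phi(b)\ge2\Phi(c).\tag{5}$$

The three partitions coincide at levels outside the $\delta$-neighbourhoods of the values of $c$. Let $v$ be one of these values, and put $P^-=P_c(v-\delta)$ and $P^+=P_c(v)$. For $|t|<\delta$, both $P=P_a(v+t)$ and $Q=P_b(v-t)$ are coarser than $P^-$ and finer than $P^+$.

Suppose that $i,j$ share a class in both $P$ and $Q$, but not in $P^-$. Then $c_{ij}=v$, and $a+b\ge2c$ forces $a_{ij}=v+t$. So, for all but finitely many $t$, the common refinement of $P$ and $Q$ is $P^-$. Subadditivity of Shannon entropy, applied to the uniform distribution on each class of $P^+$, gives
$$\Psi(P)+\Psi(Q)\le\Psi(P^-)+\Psi(P^+).\tag{6}$$
Integrating over $|t|<\delta$, summing over $v$ and using (4), we get (5).

Now let the functions $f_e$ be convex on $\mathbb C$, with $f(z)$ ultrametric everywhere. On each line, $\Phi(f)$ is continuous. By (5), it satisfies the midpoint inequality at every point for all sufficiently small increments. Hence $\Phi(f)$ is convex.

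*Step 2: subharmonic functions.* We may assume that the disc is $\mathbb D$ and that $-1\le u_e\le0$. Put
$$u_e^K(z)=\sup_{y\in\mathbb D}\big(u_e(y)-K|y-z|^2\big).$$
The array $u^K$ is ultrametric, and the functions $u_e^K+K|z|^2$ are convex. For $|z|<1-K^{-1/2}$, only points with $|y-z|\le K^{-1/2}$ matter. There $u_e^K$ is a continuous supremum of subharmonic functions, so it is subharmonic.

By Step 1, $\Phi(u^K)+K|z|^2n\log n$ is convex. The distributional Hessian of a convex function is a positive semidefinite matrix of measures. By Alexandrov's theorem, the function has a second-order Taylor expansion a.e., with Hessian equal to the density of the absolutely continuous part [9, §§6.3–6.4]. In particular, the singular part of $\Delta\Phi(u^K)$ is nonnegative.

At every point, $\Phi(u^K)$ equals one of finitely many nonnegative linear combinations of the functions $u_e^K$. Consider the set where it equals a given combination. Almost every point of this set is a density point at which both functions have second-order expansions, and there the expansions coincide. So the absolutely continuous part of $\Delta\Phi(u^K)$ is also nonnegative for $|z|<1-K^{-1/2}$.

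Thus $\Phi(u^K)$ is subharmonic there. By upper semicontinuity of $u_e$, it decreases to $\Phi(u)$ as $K\to\infty$. □

Logarithms of distances are only approximately ultrametric, so we need a stable version. Let $B=\{|z|<1/2\}$. Put $U=\sum_{e,e'}\max(u_e,u_{e'})$, including the terms with $e=e'$.

**Lemma 5.** Let $0\le\varphi\in C_c^\infty(B)$ and $\eta>0$. There is $C_\eta$ such that
$$\int\Phi(u)\,\Delta\varphi\,dA\ge-\eta\,(\Delta U)(B)-C_\eta$$
for all continuous subharmonic $u_e$ on $\mathbb D$ with defect at most $\log2$ at every point.

*Proof.* Suppose that $u^p$ violates the inequality with $C_\eta=\eta p$, for $p=1,2,\dots$. Divide $u^p$ by $(\Delta U^p)(B)+p$. Then $(\Delta U^p)(B)\le1$, the defects tend to zero uniformly, and
$$\int\Phi(u^p)\,\Delta\varphi\,dA<-\eta.\tag{7}$$
We pass to subsequences freely.

On $B$, each $\max(u_e^p,u_{e'}^p)$ is a harmonic function plus the logarithmic potential of a measure of bounded mass. We may assume that all these potentials converge in $L_1(B)$ and a.e. The function
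$$(u_e^p-u_{e'}^p)^+=\max(u_e^p,u_{e'}^p)-u_{e'}^p$$
is nonnegative. By the mean value property, its harmonic part is locally bounded below, uniformly in $p$. By Harnack's theorem, we may assume that this function either converges in $L_{1,\rm loc}$ and a.e., or tends to $+\infty$ a.e.

Hence the pairs can be given integer ranks $r(e)$ with two properties.

- If $r(e)=r(e')$, then $u_e^p-u_{e'}^p$ converges in $L_{1,\rm loc}$ and a.e.
- If $r(e)>r(e')$, then $u_e^p-u_{e'}^p\to+\infty$ a.e., and $(u_{e'}^p-u_e^p)^+\to0$ in $L_{1,\rm loc}$.

For each rank $g$, let $H_g^p$ be the harmonic part of $u_e^p$ for one fixed $e$ of that rank. Then $v_e^p=u_e^p-H_{r(e)}^p$ converges in $L_{1,\rm loc}$ and a.e. to a subharmonic function $v_e$.

Define $\Phi^*$ in the same way as $\Phi$, but sort each row first by rank and then by size. It is Lipschitz. Adding $t_g$ to all entries of rank $g$ changes it by a fixed linear form in the numbers $t_g$. Put
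$$s(a)=\max_{r(e)>r(e')}(a_{e'}-a_e)^+,$$
with $s=0$ if there is only one rank. The functions $\Phi$ and $\Phi^*$ agree at $a+s(a)r$, so $|\Phi(a)-\Phi^*(a)|\le Cs(a)$. Harmonic functions are orthogonal to $\Delta\varphi$. Therefore the left side of (7) tends to $\int\Phi^*(v)\Delta\varphi\,dA$.

Work on a smaller disc containing the support of $\varphi$, where the functions $\max(v_e,-t)$ are bounded. Choose $T$ larger than the difference of any two of their values, and put $w_e=\max(v_e,-t)+Tr(e)$.

The array $w$ is ultrametric. To see this, let $e,e',e''$ be the sides of a triangle. If $e'$ or $e''$ has higher rank than $e$, then $w_e\le\max(w_{e'},w_{e''})$ by the choice of $T$. Otherwise, subtract $H^p_{r(e)}$ in the inequality $u_e^p\le\max(u_{e'}^p,u_{e''}^p)+o(1)$ and let $p\to\infty$. Terms of lower rank tend to $-\infty$ a.e. So at least one of $e',e''$ has rank $r(e)$, and $v_e$ is at most the maximum of $v$ over those that do. This holds a.e., and hence everywhere, since both sides are subharmonic.

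By Lemma 4, $\Phi(w)=\Phi^*(\max(v,-t))+\text{const}$ is subharmonic. Letting $t\to\infty$ gives $\int\Phi^*(v)\Delta\varphi\,dA\ge0$, which contradicts (7). □

*Proof of Theorem 2.* Let $\nu(k)=k\log k$. Suppose that there are $\sigma$-systems with separation at least $\sigma^\beta$ along a sequence $\sigma\to0$. By Lemma 1, it suffices to show that $\beta\ge\alpha_E$.

Put $u_{ij}=\log\max(|h_i-h_j|,\sigma)$ and $\Lambda(z)=\log(3/(1-|z|^2))$. The defect of $u$ is at most $\log2$. By (2),
$$-L\le u_{ij}\le-L\,\omega_{G_i\cap G_j}+\Lambda.\tag{8}$$

Let $\tau_a(z)=(a-z)/(1-\bar az)$ and $\tilde\Delta=(1-|z|^2)^2\Delta$. For a radial test function $\varphi$, put $\mathcal A_\varphi f(a)=\int(f\circ\tau_a)\varphi\,d\lambda$. Möbius invariance of $\tilde\Delta$ and $\lambda$ gives
$$\tilde\Delta\mathcal A_\varphi f(a)=\int(f\circ\tau_a)\,\Delta\varphi\,dA.$$
Fix nonnegative radial functions $\varphi\in C_c^\infty(B)$ and $\psi\in C_c^\infty(\mathbb D)$ with $\int\varphi\,d\lambda=1$ and $\psi\ge1$ on $B$. Apply Lemma 5 to $u\circ\tau_a$ for each $a$. Since $\tilde\Delta\Lambda=4$, the function
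$$W=\mathcal A_\varphi\Phi(u)+\eta\,\mathcal A_\psi U+C_\eta\Lambda$$
is subharmonic in $\mathbb D$.

Take $\rho=1-(NL)^{-2}$. Within a bounded hyperbolic distance of the circle $|z|=\rho$, we have $\Lambda=O(\log(NL))=o(L)$. So $U\le o(L)$ and $\Phi(u)\le o(L)$ there.

Suppose that $\zeta\in\mathbb T$ is at distance at least $1/(NL)$ from all endpoints of the arcs of all sets $G_i$. This excludes a set of measure $O(1/L)$. If $\zeta\in G_i\cap G_j$, then $\omega_{G_i\cap G_j}\ge1-O(1/L)$ on $\tau_{\rho\zeta}(B)$. By (8) and monotonicity of $\Phi$,
$$\mathcal A_\varphi\Phi(u)(\rho\zeta)\le-L\,\nu(\kappa(\zeta))+o(L).$$
Now use $W(0)\le\int_{\mathbb T}W(\rho\zeta)$, inequality (3) and the bound $U\ge-CL$. We obtain
$$L^{-1}\mathcal A_\varphi\Phi(u)(0)\le-\bar\nu(n\theta)+C\eta+o(1),\tag{9}$$
where $C$ does not depend on $\eta$.

A locally bounded sequence of subharmonic functions has a subsequence converging in $L_{1,\rm loc}$ to a subharmonic function. On any compact set, the upper limit of the maxima is at most the maximum of the limit [11, Theorem 4.1.9]. So we may assume that $u/L\to v$, where $v$ is ultrametric and $-1\le v_e\le0$.

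By Cauchy's estimates, $\max_{|z|\le s}u_e\ge-\beta L+(M-1)\log s$ for $0<s<1$. Hence $\max_{|z|\le s}v_e\ge-\beta$. Upper semicontinuity then gives $v_e(0)\ge-\beta$. By Lemma 4, the left side of (9) tends to
$$\mathcal A_\varphi\Phi(v)(0)\ge\Phi(v(0))\ge-\beta n\log n.$$
Letting $\eta\to0$ gives $\beta\ge\alpha_E$. □

*Proof of Theorem 3.* We index the system by $a\in\{0,\dots,q-1\}^D$. For $J\subset\{1,\dots,D\}$, put $\theta_J=q^{-\#J}$. Choose weights $\mu_J\ge0$ that depend only on $\#J$, are supported on at most two consecutive sizes, and satisfy $\sum\mu_J=1$ and $\sum\mu_J\theta_J=\theta$. By symmetry, for each $l$,
$$\sum_{J\not\ni l}\mu_J\theta_J=\sum_J\mu_J\theta_J\Big(1-\frac{\#J}{D}\Big)=\gamma_q\le\theta.\tag{10}$$
Below, only sets $J$ with $\mu_J>0$ occur.

Fix $\eta\in(0,1/2)$. Choose disjoint closed arcs $A_J$ of measures $(1-\eta)\mu_J$, and let $Z$ be the rest of $\mathbb T$. We use three families of functions.

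(a) Let $f_l$ be the outer function with modulus $1$ on $A_J$ for $l\in J$, modulus $\sigma^{\theta_J}$ on $A_J$ for $l\notin J$, and modulus $\sigma^2$ on $Z$. By (10), $f_l(0)=\sigma^{(1-\eta)\gamma_q+2\eta}$ for every $l$.

(b) For an arc $I$, let $F_I$ be outer with $|F_I|=\sigma^{1_I-|I|}$. Then $F_I(0)=1$ and $|1/F_I|\le e^{4\eta L}$ on $|z|=\eta$. Let $T_I$ be the Taylor polynomial of $1/F_I$ of degree $\lfloor\eta L\rfloor$. Cauchy's estimates give $\|T_I\|_\infty\le2\Gamma$, where $\Gamma=\sigma^{-\eta(4+\log(1/\eta))}$. Put $\phi_I=F_IT_I$. Then $\phi_I-1$ vanishes at $0$ to order greater than $\eta L$, and
$$|\phi_I|\le2\Gamma\sigma^{1_I-|I|}\le2\Gamma/\sigma\quad\text{a.e. on }\mathbb T.$$

(c) Choose trigonometric polynomials $0\le\chi_J\le1$ of degree at most $KL$ such that $\chi_J\ge1-\sigma^2$ on $A_J$ and $\chi_J\le\sigma^2$ on the other arcs $A_{J'}$. To obtain them, convolve the indicator of a slightly larger arc with the normalized kernel $\cos^{2\lfloor KL\rfloor}(t/2)$. The constant $K$ does not depend on $\sigma$.

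For each $J$, partition $\mathbb T$ into arcs of measure $\theta_J$, one for each value of the restriction $a|_J$. Let $I(J,a)$ be the arc assigned to $a|_J$. For an integer $R\ge K/\eta$, define
$$h_a(z)=\sum_{l=1}^Da_lq^{-l}f_l(z)\Big(1+\sum_{J\not\ni l}\chi_J(z)\big(\phi_{I(J,a)}(z^R)-1\big)\Big),$$
$$G_a=Z\cup\bigcup_J\{z\in A_J:z^R\in I(J,a)\}.$$
As $R\to\infty$, we have $|G_a|\to\eta+(1-\eta)\theta>\theta$. Fix a large $R$ independent of $\sigma$. Then $G_a\in\mathcal G(\theta,N_0)$ with $N_0$ independent of $\sigma$.

The function $\phi_I(z^R)-1$ vanishes at $0$ to order greater than $KL$. Hence $h_a\in H^\infty$ and $h_a(0)=f_1(0)\sum_la_lq^{-l}$. These values are at least $f_1(0)/n$ apart.

On $Z$ we have $h_a=O(\Gamma\sigma)$. On $A_J$,
$$h_a=\sum_{l\in J}a_lq^{-l}f_l+\phi_{I(J,a)}(z^R)\sum_{l\notin J}a_lq^{-l}f_l+O(\Gamma\sigma).$$
The middle term is $O(\Gamma)$ on $A_J$ and $O(\Gamma\sigma)$ on $A_J\cap G_a$. If $A_J\cap G_a\cap G_b$ is nonempty, then $a|_J=b|_J$, so the first terms for $a$ and $b$ agree. Thus $\|h_a\|_\infty=O(\Gamma)$, and $h_a-h_b=O(\Gamma\sigma)$ on $G_a\cap G_b$.

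Dividing by $C\Gamma$ gives a $\sigma$-system with separation at least $c\,\sigma^{\gamma_q+\eta(6+\log(1/\eta))}$. Take $\eta$ small and apply Lemma 1. □

*Proof of Corollary 1.* In case (i), $\alpha_E=\gamma_q=\theta\log(n\theta)/\log n$, so Theorems 2 and 3 match.

The first bound in (ii) follows from Theorem 2 and (1). For the second, increase $n$ to $2^D$ with $D=\lceil\log_2n\rceil$, which can only decrease the error. By (10),
$$\theta-\gamma_2=D^{-1}\sum_J\mu_J\theta_J\,\#J.$$
If $\theta\le1/2$, all sets $J$ are nonempty, and the sum is at least $\theta$. If $\theta>1/2$, their sizes are $0$ and $1$, and the sum equals $1-\theta$. Theorem 3 gives the bound.

For (iii), replace the weights $\log((k+1)/k)$ in $\Phi$ by $1/(k(k+1))$. This replaces $k\log k$ by $(k-1)^+$ throughout. The only step that needs a new check is (6), now for partitions of three points. For comparable $P,Q$ it follows from monotonicity of $\Psi$, and otherwise it reads $1+1\le0+2$. So the proof of Theorem 2 gives the exponent $(3\theta-1)/2$. This equals $\gamma_3$, and Theorem 3 applies. □

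*Proof of Corollary 2.* All $m$ branches are consistent with the same observations. Hence $E_N^*\le E_N$ for $\theta=1/m$, and Corollary 1(i) gives the upper bound.

For the lower bound, take the normalized system from the proof of Theorem 3 with $q=m$. The sets $J$ are then singletons. Choose $\eta$ rational, and choose the arcs $A_J$ and the integer $R$ so that their endpoints are $R$th roots of unity. In $G_a$, replace $Z$ by $\{z\in Z:z^R\in I(\{1\},a)\}$. Then $|G_a|=1/m$, and we still have a $\sigma$-system.

Let $a+d$ denote the result of adding $d$ modulo $m$ to every coordinate of $a$. The sets $G_{a+d}$, $0\le d<m$, partition $\mathbb T$. Put $F_a=-h_{a+d}$ on $G_{a+d}$, and define
$$Y_{a,d}=\frac{z(F_a+h_{a+d})}{2m},\qquad X_{a,d}(z)=Y_{a,d}(z^m).$$
For fixed $a$, these $m$ sequences have norm at most one, a common past and disjoint gaps. They therefore give a function in $\mathcal F_N$; the backward branches play no role.

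Summing over the sets $G_{a+d}\cap G_{b+d'}$ gives $\|F_a-F_b\|_2\le m\sigma$. So all $n$ functions are consistent with one observation. Their blocks with $d=0$ are at least $|h_a(0)-h_b(0)|/(2m)-\sigma/2$ apart, and two of these blocks must share a nearest list entry. Since $\gamma_m=(1-1/D)/m$, the result follows. □

## 5 Discussion and future developments

For a known gap, the Hölder exponent depends only on the measure of the gap. For an unknown gap and $\ell\ge2$, it also depends on how fragmented the gap may be. The Johnson exponent is approached when $N$ is a large power of $1/\sigma$, and it is strictly exceeded when $N=\sigma^{-o(1)}$. Several questions remain open.

1. In the regime of Corollary 1, we have not found the exact exponent for every pair $(\theta,\ell)$. Part (iii) shows that it can exceed $\alpha_E$.
2. We have not determined the exponent for $N=\sigma^{-s}$ with fixed $s>0$. For fixed $N$, Theorem 2 applies, but Theorem 3 approaches its bound only as $N$ grows.
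3. Theorem 1(ii) concerns listing all degenerate futures of a noisy past. It is not asserted for the smaller class $\mathcal F_N$.
4. The algorithm in Lemma 1 uses the whole past and a maximal separated family. We do not know an efficient algorithm that attains $\alpha_E$.
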